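\documentclass[reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\semi}[1]{\mu_{\operatorname{sc},#1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Free unitary Brownian motion and L\'evy's area]{Free unitary Brownian motion, L\'evy's area and the freely infinitely divisible factors of the semicircle distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}


\begin{abstract}
By a formula of Auer and Voit, the logarithm of free positive multiplicative Brownian motion is distributed as the free sum of a semicircular and a uniform variable.
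We find the counterpart for free unitary Brownian motion $(u_t)_{t\geq0}$.
For $0<t\leq4$, the free sum of $\arg u_t$ and the L\'evy area of a free Brownian bridge of length $t$ is semicircular with variance $t$, and the distribution of $\arg u_4$ is freely indecomposable.
For $t>4$ the identity fails, whatever is put in place of $\arg u_t$.
For $N\times N$ matrices, where Cram\'er's theorem forbids an exact identity, the corresponding sum is exponentially close in $N$ to the GUE in total variation if $t<4$. If $t>4$, the distance tends to $1$ for every independent summand added to the area.
The threshold comes from a necessary and sufficient condition for one freely infinitely divisible distribution to be a factor of another.
This condition also yields all freely infinitely divisible factors of the semicircle and free Poisson distributions explicitly.
\end{abstract}

\maketitle

\section{Introduction}

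Let $(x_t)_{t\geq0}$ be a semicircular and $(c_t)_{t\geq0}$ a circular Brownian motion in a tracial $W^*$-probability space $(\mathcal{A},\tau)$. Consider the free stochastic differential equations
$$
dg_t=g_t\,dc_t\,,\qquad du_t=iu_t\,dx_t-\tfrac12u_t\,dt\,,\qquad g_0=u_0=\mathbf{1}\,.
$$
Then $h_t:=g_{t/2}g_{t/2}^*$ is the {\it free positive multiplicative Brownian motion} and $u_t$ is the {\it free unitary Brownian motion}.
Biane \cite{Biane97a,Biane97b} determined their distributions. Their moments differ only in the sign of $t$:
\begin{equation}\label{eq_moments}
\tau(h_t^n)=e^{nt/2}{}_1F_1(1-n;2;-nt)\,,\qquad \tau(u_t^n)=e^{-nt/2}{}_1F_1(1-n;2;nt)\,,\qquad n\in\mathbb{N}\,,
\end{equation}
where ${}_1F_1$ is Kummer's function.
Write $\nu_t$ for the distribution of $h_t$ and $\semi{R}$ for the semicircle distribution of radius $R$.
Although $\nu_t$ is built from free products, it has an additive description.

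\begin{theorem}[\cite{AuerVoit,Auer}]\label{thm_known}
For $t>0$ and $\alpha\in\C$,
$$
\nu_t=\exp\bigl(\semi{2\sqrt t}\boxplus\operatorname{Unif}_{[-t/2,t/2]}\bigr)\,,\qquad
\int x^\alpha\,d\nu_t(x)=e^{\alpha t/2}{}_1F_1(1-\alpha;2;-\alpha t)\,.
$$
\end{theorem}

Auer and Voit \cite{AuerVoit} obtained the first formula from a Hermitian Brownian motion with an equispaced drift.
Auer \cite{Auer} computed the moments of the free convolution as explicit polynomials in $t$ and deduced both formulas from them.

Polynomials can be evaluated at negative times. In view of \eqref{eq_moments}, we ask what Theorem \ref{thm_known} then says about $u_t$.
A literal translation would put the uniform distribution on an imaginary segment.
We show that this term moves to the other side of the equation, where it becomes the distribution $\lambda_t$ of the {\it L\'evy area of the free Brownian bridge},
\begin{equation}\label{eq_area}
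a_t:=\frac i2\int_0^t(b_s\,db_s-db_s\,b_s)\,,\qquad b_s:=x_s-\frac st\,x_t\,,
\end{equation}
which was studied by Ortmann \cite{Ortmann}.

Let $\theta_t$ be the distribution of $\arg u_t$, with $\arg$ taking values in $(-\pi,\pi]$, and let $D_\gamma$ denote dilation by $\gamma$.
For $\lambda,\mu\in M^1(\R)$, we call $\lambda$ a {\it factor} of $\mu$ if $\mu=\theta\boxplus\lambda$ for some $\theta\in M^1(\R)$.
A measure is {\it indecomposable} if it is neither a Dirac measure nor the free additive convolution of two non-Dirac measures.

\begin{theorem}\label{thm_main}
Let $t>0$.
\begin{enumerate}
\item[(a)] If $t\leq4$, then
\begin{equation}\label{eq_main}
\theta_t\boxplus\lambda_t=\semi{2\sqrt t}\,.
\end{equation}
\item[(b)] If $t>4$, then $\lambda_t$ is not a factor of $\semi{2\sqrt t}$.
\item[(c)] The measure $\theta_4$ is indecomposable, and $\theta_t=\semi{\sqrt{t(4-t)}}\boxplus D_{t/4}(\theta_4)$ for $t<4$.
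\end{enumerate}
\end{theorem}

The formula in (c) has the same shape as Theorem \ref{thm_known}, with $\theta_4$ in the role of the uniform distribution.
The threshold $t=4$ is the time at which the spectrum of $u_t$ first fills the circle.

Neither measure on the left of \eqref{eq_main} is a semicircle distribution, so the identity violates the free analogue of Cram\'er's theorem.
Bercovici and Voiculescu \cite{BV95} discovered that this analogue is false by perturbing the $R$-transform, and Benaych-Georges \cite{BG} disproved the analogue of Raikov's theorem.
Identity \eqref{eq_main} shows that the failure already occurs for two basic functionals of free Brownian motion.
Chistyakov and G\"otze \cite{CG} proved that the semicircle distribution has indecomposable factors. Part (c) exhibits one. It has a density, so the criterion by atoms in \cite{BW} does not apply to it.

Our second result lifts \eqref{eq_main} from spectral distributions to the laws of the matrices themselves.
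Let $(X_t)_{t\geq0}$ be an $N\times N$ Hermitian Brownian motion whose entries have variance $t/N$, so that $X_t$ is a GUE matrix.
Define $A_t$ by \eqref{eq_area} with $X$ in place of $x$.
Let $U_t$ solve $dU_t=iU_t\,dX'_t-\frac12U_t\,dt$, $U_0=\mathbf 1$, where $X'$ is an independent copy of $X$.
For $N\geq2$ the matrix $A_t$ is not Gaussian. By Cram\'er's theorem, no independent summand can make it Gaussian.
We write $\dtv$ for the total variation distance, with values in $[0,1]$, between the laws of two random matrices, and set
$$
I(t):=\max_{0\leq y<\pi/2}\Bigl(\frac{2y^2}{t}+\log\cos y\Bigr)\,.
$$
This number is positive exactly when $t<4$.

\begin{theorem}\label{thm_matrix}
Fix $t>0$. For each $N$, let $Y_N$ be any random Hermitian matrix independent of $A_t$.
\begin{enumerate}
\item[(a)] If $t<4$, then $\limsup_{N\to\infty}\frac1N\log\dtv(\arg U_t+A_t,X_t)\leq-I(t)$.
\item[(b)] If $t>4$, then $\lim_{N\to\infty}\dtv(Y_N+A_t,X_t)=1$.
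\item[(c)] For every $t>0$, $\liminf_{N\to\infty}\frac1N\log\dtv(Y_N+A_t,X_t)\geq-8\pi^2/t$.
\end{enumerate}
\end{theorem}

By (c), the decay in (a) cannot be faster than exponential in $N$.
We do not determine the exact rate, nor the limit of the distance at $t=4$.

The proof of (a) gives the matrix model of \cite{AuerVoit} an imaginary drift. This produces a signed measure whose convolution with the law of $A_t$ is exactly Gaussian.
The ingredients of that step are classical: see \cite{DW} for the wrapping of such measures onto the group, and \cite{Frenkel,Bismut} for the relations between orbital integrals, heat kernels and L\'evy's area formula.
The work lies in showing that the signed measure is exponentially close to the law of $\arg U_t$.

The threshold in both theorems comes from a general result.
Let $G_\mu$ be the Cauchy transform of $\mu\in M^1(\R)$, let $F_\mu:=1/G_\mu$, and let $\phi_\mu(z):=F_\mu^{-1}(z)-z=R_\mu(1/z)$ be the Voiculescu transform.
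By \cite{BV93}, $\mu$ is $\boxplus$-infinitely divisible if and only if
$$
\phi_\mu(z)=\gamma+\int\Bigl(\frac1{z-x}+\frac x{1+x^2}\Bigr)\,d\sigma_\mu(x)
$$
for some $\gamma\in\R$ and some positive measure $\sigma_\mu$ which integrates $(1+x^2)^{-1}$.

\begin{theorem}\label{thm_criterion}
Let $\lambda,\mu\in M^1(\R)$ be $\boxplus$-infinitely divisible, and set
$$
P(z):=\int\frac{d\sigma_\mu(x)}{|z-x|^2}-\int\frac{d\sigma_\lambda(x)}{|z-x|^2}\,,\qquad z\in\C^+\,.
$$
Let $\Omega$ be the connected component of $\{z\in\C^+:P(z)<1\}$ which contains $iy$ for all large $y$.
Then $\lambda$ is a factor of $\mu$ if and only if $P\geq0$ on $\Omega$.
\end{theorem}

No moment assumption is needed.
The cofactors occurring here are the freely quasi-infinitely divisible distributions, for which properties and families of examples were given in \cite{HMSU}. Theorem \ref{thm_criterion} decides exactly which signed L\'evy--Khintchine data belong to such a distribution.
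The use of the level set $\{P=1\}$ goes back to Biane \cite{Biane97c}. The closest earlier criterion known to us is that of Chistyakov, G\"otze and Lehner \cite{CGL}, which uses the analogous component for polynomial $R$-transforms.

In the settings of Cram\'er and Raikov, the criterion reduces to two inequalities on the real line.
For $T>0$ and $c\in\R$, let $\gamma_{T,c}$ be the measure with Voiculescu transform $T/(z-c)$.
Thus $\gamma_{T,0}=\semi{2\sqrt T}$, and for $c\neq0$ we obtain the centered free Poisson distribution with variance $T$ and jump size $c$.

\begin{corollary}\label{cor_factors}
Let $\lambda$ be $\boxplus$-infinitely divisible and not a translate of $\gamma_{T,c}$.
Then $\lambda$ is a factor of $\gamma_{T,c}$ if and only if there are real numbers $z_-<c<z_+$ such that $\operatorname{supp}\sigma_\lambda\subset[z_-,z_+]$ and
\begin{equation}\label{eq_condition}
1+\int\frac{d\sigma_\lambda(x)}{(z-x)^2}\leq\frac T{(z-c)^2}\qquad\text{for }z=z_-\text{ and }z=z_+\,.
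\end{equation}
\end{corollary}

All proofs are given in the next section. The most technical one, a large deviation estimate (Lemma \ref{lem_gas}), comes last.

\section{Proof of the results}

We begin by recalling the Fourier expansion of the area, cf.\ \cite{Ortmann}.
Expanding \eqref{eq_area} shows that $a_t$ is the double Wigner integral over $[0,t]^2$ of
$$
i\Bigl(\frac12\operatorname{sgn}(s_2-s_1)-\frac{s_2-s_1}t\Bigr)=\sum_{k\neq0}\frac{e^{2\pi ik(s_2-s_1)/t}}{2\pi k}\,.
$$
Likewise, $A_t$ is the double Wiener--It\^o integral of this kernel. Hence
\begin{equation}\label{eq_fourier}
a_t=\sum_{k=1}^\infty\frac t{2\pi k}(\xi_k\xi_k^*-\xi_k^*\xi_k)\,,\qquad
A_t=\sum_{k=1}^\infty\frac t{2\pi k}(Z_kZ_k^*-Z_k^*Z_k)\,.
\end{equation}
Here the $\xi_k:=t^{-1/2}\int_0^te^{-2\pi iks/t}dx_s$ are free standard circular elements, and the $Z_k$ are independent matrices with i.i.d.\ complex Gaussian entries of variance $1/N$.
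The first series converges in norm by \cite[Theorem 5.3.4]{BS}, and the second converges in $L^2$.
The elements $\xi_k\xi_k^*$ and $\xi_k^*\xi_k$ are free, and all their free cumulants equal $1$, see \cite[Lecture 15]{NS}. Therefore $\lambda_t$ is $\boxplus$-infinitely divisible with
\begin{equation}\label{eq_R_area}
\sigma_{\lambda_t}=\sum_{k\neq0}\Bigl(\frac t{2\pi k}\Bigr)^2\delta_{t/(2\pi k)}\,,\qquad
R_{\lambda_t}(w)=\frac1w-\frac t2\cot\frac{tw}2\,.
\end{equation}

We also use subordination \cite{BB}. If $\mu=\mu_1\boxplus\mu_2$, there are holomorphic maps $\omega_1,\omega_2\colon\C^+\to\C^+$ with
\begin{equation}\label{eq_subord}
\Im\omega_j(z)\geq\Im z\,,\qquad F_\mu=F_{\mu_j}\circ\omega_j\,,\qquad\omega_1(z)+\omega_2(z)=z+F_\mu(z)\,.
\end{equation}
The following consequence is standard.

\begin{lemma}\label{lem_subord}
If $\operatorname{supp}\mu\subset(-\infty,b]$, then $\omega_j$ extends holomorphically across $(b,\infty)$ and maps it increasingly onto a half-line to the right of $\operatorname{supp}\mu_j$.
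In particular, factors of compactly supported measures are compactly supported.
\end{lemma}

\begin{proof}
By \eqref{eq_subord} we have $\Im z\leq\Im\omega_j(z)\leq\Im F_\mu(z)$.
So $\omega_j$ extends by reflection and satisfies $\omega_j'\geq1$ on $(b,\infty)$.
Near each point of the half-line $\omega_j((b,\infty))$, the function $G_{\mu_j}=G_\mu\circ\omega_j^{-1}$ has a holomorphic extension which is real on the real axis.
By Stieltjes inversion, $\mu_j$ has no mass there. The same argument applies on the left.
\end{proof}

We first derive Theorem \ref{thm_main} from Corollary \ref{cor_factors} and Theorem \ref{thm_known}.
For $0<t\leq4$ put
$$
K_t(\zeta):=\zeta+\frac t2\cot\frac\zeta2\,,\qquad\zeta_t:=2\arcsin\frac{\sqrt t}2\,,\qquad E_t:=K_t(\zeta_t)\,.
$$
Since $K_t'(\zeta)=1-t/(4\sin^2(\zeta/2))$, the function $K_t$ decreases from $\infty$ to $E_t$ on $(0,\zeta_t]$ and increases from $E_t$ to $\pi$ on $[\zeta_t,\pi]$.
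Thus $E_t<\pi$ for $t<4$, and $E_4=\pi$.

\begin{proof}[Proof of Theorem \ref{thm_main}]
Take $\lambda=\lambda_t$, $T=t$ and $c=0$ in \eqref{eq_condition}. Multiplying by $z^2$ and writing $z=t/\zeta$, we obtain the condition
$$
\sum_{k\in\mathbb{Z}}\frac{t^2}{(\zeta-2\pi k)^2}=\frac{t^2}{4\sin^2(\zeta/2)}\leq t\,.
$$
For $t>4$ it has no real solution, which proves (b).

For $t\leq4$ we can choose $z_\pm=\pm t/\pi$.
So there is a compactly supported $\theta\in M^1(\R)$ with $\theta\boxplus\lambda_t=\semi{2\sqrt t}$. By \eqref{eq_R_area},
\begin{equation}\label{eq_R_theta}
R_\theta(w)=tw+\frac t2\cot\frac{tw}2-\frac1w\,,\qquad\text{and hence}\qquad K_t(tG_\theta(z))=z\,.
\end{equation}
The second identity holds near $\infty$ and then, by continuation, on $\C^+$. We have to show that $\theta=\theta_t$.

The measure $\theta$ is symmetric because $R_\theta$ is odd. Let $b:=\max\operatorname{supp}\theta$.
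On $(\max(b,E_t),\infty)$, the function $tG_\theta$ agrees with the real analytic inverse of $K_t\colon(0,\zeta_t)\to(E_t,\infty)$.
If $b>E_t$, this would extend $G_\theta$ across $b$ with real values, contradicting Stieltjes inversion.
Thus $\operatorname{supp}\theta\subset[-E_t,E_t]\subset[-\pi,\pi]$.

For $p>0$, the measure $\semi{2\sqrt p}\boxplus\operatorname{Unif}_{[-p/2,p/2]}$ has $R$-transform $pw+\frac p2\coth\frac{pw}2-\frac1w$.
Its free cumulants $\kappa_n(p)$ and moments $M_n(p)$ are polynomials in $p$, and Theorem \ref{thm_known} gives
$$
\sum_{n=0}^\infty M_n(p)\frac{\alpha^n}{n!}=e^{\alpha p/2}{}_1F_1(1-\alpha;2;-\alpha p)\,.
$$
The right hand side is entire in $(\alpha,p)$. Comparing the coefficients of $\alpha^n$, we see that the identity persists for $p=-t$.
By \eqref{eq_R_theta}, the free cumulants of $\theta$ are $i^{-n}\kappa_n(-t)$. Its moments are therefore $i^{-n}M_n(-t)$, and
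$$
\int e^{i\alpha x}\,d\theta(x)=e^{-\alpha t/2}{}_1F_1(1-\alpha;2;\alpha t)\,,\qquad\alpha\in\C\,.
$$
By \eqref{eq_moments}, the image of $\theta$ under $x\mapsto e^{ix}$ is the distribution of $u_t$.
The latter has no atom at $-1$, see \cite{Biane97b}. Hence $\theta=\theta_t$, which proves (a).

The formula in (c) follows by comparing $R$-transforms in \eqref{eq_R_theta}.
Finally, suppose that $\theta_4=\mu_1\boxplus\mu_2$ with non-Dirac measures $\mu_1,\mu_2$.
The inverse of $F_{\theta_4}\colon(\pi,\infty)\to(4/\pi,\infty)$ is $H(y):=K_4(4/y)$.
As $K_4'(\zeta)=-\cot^2(\zeta/2)$ has a double zero at $\pi$,
\begin{equation}\label{eq_flat}
H''(y)\to0\qquad\text{as }y\downarrow4/\pi\,.
\end{equation}
Set $H_j:=\omega_j\circ H$.
By Lemma \ref{lem_subord} and \eqref{eq_subord}, $H_j$ is increasing with values to the right of $\operatorname{supp}\mu_j$, and
$$
F_{\mu_j}(H_j(y))=y\,,\qquad H_1(y)+H_2(y)=H(y)+y\,.
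$$
The Nevanlinna representation reads $F_{\mu_j}(x)=x-m_j-\int(x-s)^{-1}d\eta_j(s)$. Here $m_j$ is the mean of $\mu_j$, and $\eta_j$ is a positive measure on the convex hull of $\operatorname{supp}\mu_j$ with total mass $\operatorname{Var}(\mu_j)>0$.
Since $H_j$ is bounded on $(4/\pi,2]$, there is $\varepsilon>0$ such that on this interval
$$
F_{\mu_j}'\circ H_j\geq1+\varepsilon\,,\qquad-F_{\mu_j}''\circ H_j\geq\varepsilon\,,\qquad j=1,2\,.
$$
The first bound gives $H_j'\leq1/(1+\varepsilon)$. As $H_1'+H_2'=H'+1\geq1$, it follows that $H_j'\geq\varepsilon/(1+\varepsilon)$. Consequently,
$$
H''=H_1''+H_2''=-\sum_{j=1}^2(F_{\mu_j}''\circ H_j)\,(H_j')^3\geq\frac{2\varepsilon^4}{(1+\varepsilon)^3}
$$
on $(4/\pi,2]$. This contradicts \eqref{eq_flat}.
\end{proof}

Before proving the criterion, we record two further cases in which it can be evaluated by hand.

\begin{remark}
For $a,r>0$, the minimum of $w^{-2}+r(1/a-w)^{-2}$ over $0<w<1/a$ is $a^2(1+r^{1/3})^3$.
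Substituting $w=1/|z-c|$ in \eqref{eq_condition}, we find that the free Poisson distribution with rate $r$ and jump size $a$ is a factor of $\semi{2\sqrt T}$ if and only if $T\geq a^2(1+r^{1/3})^3$.
In the same way, for $S>0$, the measure $\semi{2\sqrt S}$ is a factor of the free Poisson distribution with rate $r$ and jump size $1$ if and only if $r^{1/3}\geq1+S^{1/3}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm_criterion}]
Let $H(z):=z+\phi_\mu(z)-\phi_\lambda(z)$ for $z\in\C^+$, and let
$$
v(z):=\Im H(z)=(1-P(z))\Im z\,.
$$
By dominated convergence, $P(iy)\to0$ and $H(iy)/(iy)\to1$ as $y\to\infty$.
So $\Omega$ is well defined. It is a component of $\{v>0\}$, and $H$ maps it into $\C^+$.

Suppose that $\mu=\theta\boxplus\lambda$. Then $F_\theta(H(iy))=iy$ for large $y$, and therefore $F_\theta(H(z))=z$ on $\Omega$.
Since $F_\theta$ does not decrease imaginary parts, we get $\Im z\geq v(z)$ on $\Omega$. This means that $P\geq0$ there.

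Conversely, suppose that $P\geq0$ on $\Omega$, so that
\begin{equation}\label{eq_v}
0<v(z)\leq\Im z\,,\qquad z\in\Omega\,.
\end{equation}
Then $v|_\Omega$ tends to $0$ at every finite boundary point of $\Omega$, real or not. We claim that $H\colon\Omega\to\C^+$ is bijective.

By the minimum principle, $\Omega$ contains the interior of each of its Jordan curves. It is thus simply connected, and there is a conformal map $f$ from the unit disc onto $\Omega$.
The positive harmonic function $v\circ f$ is the Poisson integral of a measure $m\neq0$ on the unit circle.
As $f$ takes values in a half-plane, it has finite radial limits almost everywhere, and these lie in $\partial\Omega$.
So $v\circ f$ has radial limit $0$ almost everywhere, and $m$ is singular.

Assume that $\operatorname{supp}m$ contains two points.
Separate them by two radii along which $f$ has finite limits.
The image $\Gamma$ of these radii is bounded, and $\Omega\setminus\Gamma$ consists of the images $\Omega_1,\Omega_2$ of two sectors.
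The Poisson integral of a singular measure $m$ has radial limit $\infty$ at $m$-almost every point. Hence $v$ is unbounded on both $\Omega_1$ and $\Omega_2$.
For large $y_0$, the ray $i[y_0,\infty)$ lies in one of these sets, say in $\Omega_1$.
Let $C:=\sup_\Gamma v$, which is finite by \eqref{eq_v}, and define
$$
\tilde v:=\max(v-C,0)\quad\text{on }\Omega_2\,,\qquad\tilde v:=0\quad\text{on }\C\setminus\Omega_2\,.
$$
Since $\partial\Omega_2\subset\Gamma\cup\partial\Omega$, the function $\tilde v$ is continuous and subharmonic on $\C$.
It satisfies $0\leq\tilde v(z)\leq|z|$ and is bounded on both coordinate axes.
By the Phragm\'en--Lindel\"of principle for a quadrant, $\tilde v$ is bounded. This is a contradiction.

So $m$ is a point mass. Then $H\circ f$ is a M\"obius map from the disc onto $\C^+$, and the claim follows.
Let $F\colon\C^+\to\Omega$ be the inverse of $H$.
As for every holomorphic self-map of $\C^+$, the quotient $F(z)/z$ has a nontangential limit at $\infty$. Evaluating it along $z=H(iy)$ shows that this limit is $1$.
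By \cite[Proposition 5.2]{BV93}, this implies $F=F_\theta$ for some $\theta\in M^1(\R)$.
Then $\phi_\theta=\phi_\mu-\phi_\lambda$, that is, $\theta\boxplus\lambda=\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_factors}]
Write $\sigma:=\sigma_\lambda$. The function $P(z)=T|z-c|^{-2}-\int|z-x|^{-2}d\sigma(x)$ is defined on $\C\setminus\{c\}$ with values in $[-\infty,\infty)$. Condition \eqref{eq_condition} says that $P(z_\pm)\geq1$.

Assume first that $z_\pm$ exist. Then $\sigma$ has no atoms at these points. With $w:=1/(z-c)$ we have
$$
|z-c|^2P(z)=T-Q(w)\,,\qquad Q(w):=\int\frac{d\sigma(x)}{|1-(x-c)w|^2}\,.
$$
The exterior of the circle with diameter $[z_-,z_+]$ corresponds to the open disc $B$ with diameter $[w_-,w_+]$, where $w_\pm:=1/(z_\pm-c)$.
On $\partial B$, both $|w|^2$ and $|1-(x-c)w|^2$ are nonnegative affine functions of $\Re w$.
Thus $|w|^{-2}+Q(w)$ is a convex function of $\Re w$ on $\partial B$. It is at most $T$ at $w_\pm$, and hence on all of $\partial B$.
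In other words, $P\geq1$ on the circle with diameter $[z_-,z_+]$, and $\Omega$ lies outside this circle.

For $x\in(z_-,z_+)$, the integrand of $Q$ is subharmonic near $\overline B$, so it is bounded in $B$ by the Poisson integral of its boundary values.
Integrating in $x$ and using $Q\leq T$ on $\partial B$, we get $Q\leq T$ in $B$.
Hence $P\geq0$ on $\Omega$, and Theorem \ref{thm_criterion} shows that $\lambda$ is a factor.

Now assume that $\lambda$ is a factor.
By Lemma \ref{lem_subord}, $\lambda$ has compact support, and so has $\sigma$.
Moreover, $\sigma(\R)=\operatorname{Var}(\lambda)\leq T$. Since $\lambda$ is not a translate of $\gamma_{T,c}$, this gives $\sigma(\{c\})<T$.
By symmetry it suffices to find $z_+$. Let $b:=\max(\{c\}\cup\operatorname{supp}\sigma)$.

If $b=c$, then $(z-c)^2P(z)\to T-\sigma(\{c\})>0$ as $z\downarrow c$, and any $z_+>c$ close to $c$ will do.

Let $b>c$, and suppose that $P<1$ on $[b,\infty)$.
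By Fatou's lemma, $P$ is upper semicontinuous on $\C\setminus\{c\}$, and it tends to $0$ at $\infty$.
Therefore $\Omega$ contains the upper half of a disc centered at $b$ which avoids $c$.
The real diameter of this disc has positive $\sigma$-measure.
For $\sigma$-almost every $x$ we have $\liminf_{y\downarrow0}\sigma([x-y,x+y])/y>0$. At such a point $x$ of the diameter,
$$
P(x+iy)\leq\frac T{(x-c)^2}-\frac{\sigma([x-y,x+y])}{2y^2}\longrightarrow-\infty\qquad\text{as }y\downarrow0\,.
$$
This contradicts Theorem \ref{thm_criterion}. Hence $P(z_+)\geq1$ for some $z_+\geq b$.
\end{proof}

We turn to Theorem \ref{thm_matrix}. It rests on the following estimate, whose proof is deferred to the end of the paper.

\begin{lemma}\label{lem_gas}
Let $0<t<4$, and let $\mathbb{Q}_N$ be the probability measure on $\R^N$ with density
$$
\frac1{\mathcal Z_N}\prod_{j<l}|x_j-x_l|\,\Bigl|2\sin\frac{x_j-x_l}2\Bigr|\,\prod_{j=1}^Ne^{-Nx_j^2/(2t)}\,.
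$$
Then $\limsup_{N\to\infty}\frac1N\log\mathbb{Q}_N(\max_j|x_j|\geq\pi)\leq-I(t)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_matrix}]
(a) Put $s:=t/N$ and $\rho:=\operatorname{diag}(\frac{N-1}2,\frac{N-3}2,\dots,\frac{1-N}2)$.
For a Hermitian matrix $X$ with eigenvalues $x_1,\dots,x_N$, let
$$
J(X):=\prod_{j<l}\frac{\sin((x_j-x_l)/2)}{(x_j-x_l)/2}\,.
$$
Let $\chi_\Lambda$ be the irreducible character of $\operatorname{U}(N)$ with highest weight $\Lambda$, regarded as a diagonal matrix.
The formulas of Weyl and Harish-Chandra combine to Kirillov's formula
\begin{equation}\label{eq_kirillov}
J(X)\,\chi_\Lambda(e^{iX})=\chi_\Lambda(\mathbf 1)\int_{\operatorname{U}(N)}e^{i\Tr(XV(\Lambda+\rho)V^*)}\,dV\,.
\end{equation}
Let $p$ be the law of $X_t$. Its Fourier transform is $M\mapsto e^{-s\Tr M^2/2}$. Define the finite signed measure
$$
dq(X):=e^{s\Tr\rho^2/2}J(X)\,dp(X)\,.
$$
Integrating \eqref{eq_kirillov}, we obtain
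$$
\int\chi_\Lambda(e^{iX})\,dq(X)=\chi_\Lambda(\mathbf 1)\,e^{-s(\Tr(\Lambda+\rho)^2-\Tr\rho^2)/2}=\mathbb{E}\,\chi_\Lambda(U_t)\,,
$$
because $\Tr(\Lambda+\rho)^2-\Tr\rho^2$ is the Casimir eigenvalue of $\chi_\Lambda$.
Conjugation invariant measures are determined by the integrals of the characters. So $q$ has total mass $1$, and its image under $X\mapsto e^{iX}$ is the law of $U_t$.

Next, let $M$ be Hermitian with eigenvalues $m_1,\dots,m_N$. We use \eqref{eq_kirillov} for $\Lambda=0$, and then its analytic continuation to $X=isM$:
$$
\int e^{i\Tr(MX)}\,dq(X)=e^{-s\Tr M^2/2}\int_{\operatorname{U}(N)}e^{-s\Tr(MV\rho V^*)}\,dV
=e^{-s\Tr M^2/2}\prod_{j<l}\frac{\sinh(s(m_j-m_l)/2)}{s(m_j-m_l)/2}\,.
$$
If $M$ is diagonal, then $\Tr(M(Z_kZ_k^*-Z_k^*Z_k))=\sum_{j,l}(m_j-m_l)|(Z_k)_{jl}|^2$, and the $N|(Z_k)_{jl}|^2$ are independent standard exponential variables.
By \eqref{eq_fourier} and unitary invariance, we arrive at L\'evy's formula
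$$
\mathbb{E}\,e^{i\Tr(MA_t)}=\prod_{j<l}\prod_{k=1}^\infty\Bigl(1+\frac{s^2(m_j-m_l)^2}{4\pi^2k^2}\Bigr)^{-1}
=\prod_{j<l}\frac{s(m_j-m_l)/2}{\sinh(s(m_j-m_l)/2)}\,.
$$
Multiplying the last two displays gives $q*\operatorname{Law}(A_t)=p$.

The law of $\arg U_t$ is the image of $q$ under $X\mapsto\arg e^{iX}$, and this map is the identity on $\{\|X\|<\pi\}$.
Hence $\operatorname{Law}(\arg U_t)-q$ has total variation norm at most $2|q|(\|X\|\geq\pi)$.
Convolution with $\operatorname{Law}(A_t)$ does not increase this norm, so
$$
\dtv(\arg U_t+A_t,X_t)\leq|q|(\|X\|\geq\pi)\,.
$$
Let $\|q\|$ be the total mass of $|q|$. By Weyl's integration formula, the unordered eigenvalues have law $\mathbb{Q}_N$ under $|q|/\|q\|$.
Put $\varepsilon_N:=\mathbb{Q}_N(\max_j|x_j|\geq\pi)$.
Since $J>0$ on $\{\|X\|<\pi\}$ and $q$ has mass $1$, we have $1\geq(1-2\varepsilon_N)\|q\|$.
Thus $|q|(\|X\|\geq\pi)\leq\varepsilon_N/(1-2\varepsilon_N)$ as soon as $\varepsilon_N<1/2$, and (a) follows from Lemma \ref{lem_gas}.

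(b) Let $L(M)$ denote the empirical spectral measure of a matrix $M$, and let $\operatorname{tr}:=\frac1N\Tr$.
The partial sums in \eqref{eq_fourier} are polynomials in the $Z_k$ and $Z_k^*$, so their empirical spectral measures converge in probability to the distributions of the corresponding partial sums for $a_t$.
The remainder $R$ after $n$ terms satisfies $\mathbb{E}\operatorname{tr}R^2\leq2\sum_{k>n}(t/2\pi k)^2$.
By the Hoffman--Wielandt inequality, $L(A_t)\to\lambda_t$ weakly in probability.

Suppose that $\dtv(Y_N+A_t,X_t)\leq1-2\varepsilon$ along a subsequence, for some $\varepsilon>0$.
Let $S_N$ be the set of Hermitian matrices $M$ such that $\operatorname{tr}M^2\leq2t$ and $L(M)$ is within L\'evy distance $\eta_N$ of $\semi{2\sqrt t}$.
By Wigner's theorem, we can choose $\eta_N\to0$ with $\mathbb{P}(X_t\in S_N)\to1$.
By independence, for large $N$ in the subsequence there are deterministic Hermitian matrices $y_N$ with
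\begin{equation}\label{eq_SN}
\mathbb{P}(y_N+A_t\in S_N)\geq\varepsilon\,.
\end{equation}
As $\mathbb{E}\operatorname{tr}A_t^2\leq t^2/12$, this forces $\operatorname{tr}y_N^2$ to be bounded. Passing to a further subsequence, we have $L(y_N)\to\theta$ for some $\theta\in M^1(\R)$.
The law of $A_t$ is unitarily invariant, so the addition theorem for random matrices \cite{PV} gives $L(y_N+A_t)\to\theta\boxplus\lambda_t$ in probability.
Now \eqref{eq_SN} implies $\theta\boxplus\lambda_t=\semi{2\sqrt t}$, which contradicts Theorem \ref{thm_main}(b).

(c) Let $N\geq2$ and $x>0$. By \eqref{eq_fourier}, $(A_t)_{11}$ is a sum of independent symmetric variables.
One of them is $\frac t{2\pi}(|(Z_1)_{12}|^2-|(Z_1)_{21}|^2)$, which exceeds $x$ with probability $\frac12e^{-2\pi Nx/t}$.
Conditioning on $Y_N$ and using symmetry, we obtain
$$
\mathbb{P}(|(Y_N+A_t)_{11}|>x)\geq\tfrac14e^{-2\pi Nx/t}\,,\qquad\text{whereas}\qquad\mathbb{P}(|(X_t)_{11}|>x)\leq2e^{-Nx^2/(2t)}\,.
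$$
For $x>4\pi$ the first bound dominates as $N\to\infty$. Letting $x\downarrow4\pi$ proves (c).
\end{proof}

It remains to prove Lemma \ref{lem_gas}. Fix $0<t<4$. For $\mu\in M^1(\R)$ with finite first moment, set
$$
W(x):=-\log|x|-\log\Bigl|2\sin\frac x2\Bigr|\,,\qquad V_\mu(x):=\frac{x^2}{2t}+\int W(x-y)\,d\mu(y)\,.
$$
We first check that $\theta_t$ satisfies the equilibrium conditions for this interaction on the whole real line.

\begin{lemma}\label{lem_potential}
The function $V:=V_{\theta_t}$ is continuous and equals a constant $\ell$ on $[-E_t,E_t]$. Moreover, $V\geq\ell$ on $\R$, and $V(x)\geq\ell+I(t)$ for $|x|\geq\pi$.
\end{lemma}

\begin{proof}
We use two facts from \cite[Section 4.2]{Biane97b}.
First, $\theta_t$ has a bounded density which is positive on $(-E_t,E_t)$.
Second, $\kappa(w):=\int\frac{e^{iy}+w}{e^{iy}-w}\,d\theta_t(y)$ satisfies $\frac{\kappa(w)-1}{\kappa(w)+1}e^{t\kappa(w)/2}=w$ for $|w|<1$.
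Define
$$
\psi_1(z):=tG_{\theta_t}(z)\,,\qquad\psi_2(z):=z-\frac t2\int\cot\frac{z-y}2\,d\theta_t(y)\,.
$$
Equation \eqref{eq_R_theta}, together with the second fact at $w=e^{iz}$, gives
\begin{equation}\label{eq_branches}
K_t(\psi_1(z))=K_t(\psi_2(z))=z\,,\qquad z\in\C^+\,.
\end{equation}
Write $V=V_1+V_2$, where $V_2(x):=-\int\log|2\sin\frac{x-y}2|\,d\theta_t(y)$ is the $2\pi$-periodic part.
Both functions are even. As the density is bounded, they are locally absolutely continuous, and in terms of boundary values
$$
tV_1'(x)=x-\Re\psi_1(x)\,,\qquad tV_2'(x)=\Re\psi_2(x)-x\qquad\text{for almost every }x\,.
$$

{\it The interval $(0,E_t)$.}
For almost every $x$ in it, $\overline{\psi_1(x)}$ and $\psi_2(x)$ have the same imaginary part $\beta>0$, namely $\pi t$ times the density at $x$.
By \eqref{eq_branches}, both solve $K_t(\zeta)=x$.
For $\zeta=r+i\beta$ we have $\cot\frac\zeta2=\frac{\sin r-i\sinh\beta}{\cosh\beta-\cos r}$. Taking real and imaginary parts of $K_t(\zeta)=x$ therefore yields
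$$
x=r+\frac\beta{\sinh\beta}\sin r\,.
$$
For fixed $\beta$, the right hand side is strictly increasing in $r$ and fixes $0$ and $\pi$.
Hence $\Re\psi_1(x)=\Re\psi_2(x)\in(0,x)$.
So $V'=0$ and $V_2'<0$ almost everywhere on $(0,E_t)$.

{\it The interval $(E_t,\pi]$.}
Here $\psi_1$ and $\psi_2$ are real and analytic, and $\psi_1$ is the inverse of $K_t$ with values in $(0,\zeta_t)$.
By symmetry $\psi_2(\pi)=\pi$, and by \eqref{eq_branches} $\psi_2$ meets no critical point of $K_t$.
So $\psi_2$ is the inverse of $K_t$ with values in $(\zeta_t,\pi]$.
It follows that $V'=(\psi_2-\psi_1)/t>0$ and $V_2'=-\frac12\cot(\psi_2/2)\leq0$.
The integral of $\psi_2-\psi_1$ over $(E_t,\pi)$ is the area of $\{(\zeta,x):0<\zeta<\pi,\ K_t(\zeta)<x<\pi\}$. Substituting $\zeta=\pi-2y$, we get
$$
V(\pi)-\ell=\frac1t\int_0^\pi(\pi-K_t(\zeta))^+\,d\zeta=\int_0^{\pi/2}\Bigl(\frac{4y}t-\tan y\Bigr)^+dy=I(t)\,.
$$
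The last step uses that $\tan(y)/y$ is increasing.

{\it The interval $(\pi,\infty)$.}
Here $tV_1'=x-\psi_1>0$.
We have seen that the even periodic function $V_2$ decreases on $[0,\pi]$, so it attains its global minimum at $\pi$. Hence $V(x)\geq V(\pi)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_gas}]
We follow the usual scheme for the extreme particle of a log-gas, cf.\ \cite[Section 2.6]{AGZ}. Put
$$
k(x,y):=\frac12W(x-y)+\frac{x^2+y^2}{4t}\,,\qquad\mathcal{E}(\mu):=\iint k\,d\mu\,d\mu\,.
$$
The density of $\mathbb{Q}_N$ is $\mathcal Z_N^{-1}\exp\bigl(-\sum_{j\neq l}k(x_j,x_l)-\sum_jx_j^2/(2t)\bigr)$. For some constant $C$,
\begin{equation}\label{eq_lower}
W(x-y)\geq-|x|-|y|-\log2\,,\qquad k(x,y)\geq\frac{x^2+y^2}{8t}-C\,.
\end{equation}

If $\mathcal{E}(\mu)<\infty$, then $\mu$ has a finite second moment, and both $\mu$ and its image on the unit circle have finite logarithmic energy. In this case
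$$
\mathcal{E}(\mu)-\mathcal{E}(\theta_t)=\int(V-\ell)\,d\mu+\frac12\iint W(x-y)\,d(\mu-\theta_t)(x)\,d(\mu-\theta_t)(y)\,.
$$
The first term is nonnegative by Lemma \ref{lem_potential}.
The double integral is the sum of the logarithmic energies of $\mu-\theta_t$ and of its image on the circle.
Both signed measures have mass zero, so both energies are nonnegative, and the first vanishes only for $\mu=\theta_t$.
Thus $\theta_t$ is the unique minimizer of $\mathcal{E}$.

Next we show that the empirical measure $L_N$ of $x_1,\dots,x_N$ concentrates at $\theta_t$.
As $\theta_t$ has a bounded density, Jensen's inequality with respect to $\theta_t^{\otimes N}$ gives
\begin{equation}\label{eq_Z}
\log\mathcal Z_N\geq-N^2\mathcal{E}(\theta_t)-O(N)\,.
\end{equation}
Let $\mathcal{K}:=\{\mu:\int x^2d\mu\leq R\}$. By \eqref{eq_lower} and \eqref{eq_Z}, we can fix $R$ such that $\mathbb{Q}_N(L_N\notin\mathcal{K})\leq e^{-N^2}$ for large $N$.
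Let $d$ be the Wasserstein distance of order $1$, and let $\eta>0$.
The set $\mathcal{K}_\eta:=\{\mu\in\mathcal{K}:d(\mu,\theta_t)\geq\eta/2\}$ is compact for $d$.
The continuous functionals $\mathcal{E}_n(\mu):=\iint\min(k,n)\,d\mu\,d\mu$ increase to $\mathcal{E}$.
By compactness, there are $n$ and $\delta>0$ such that $\mathcal{E}_n\geq\mathcal{E}(\theta_t)+\delta$ on $\mathcal{K}_\eta$.
Since $\sum_{j\neq l}k(x_j,x_l)\geq N^2\mathcal{E}_n(L_N)-nN$, we conclude from \eqref{eq_Z} that $\mathbb{Q}_N(L_N\in\mathcal{K}_\eta)\leq e^{-\delta N^2+O(N)}$.

Let $L_N'$ be the empirical measure of $x_2,\dots,x_N$. If $L_N\in\mathcal{K}$, then $|x_1|\leq\sqrt{RN}$ and $d(L_N,L_N')=O(N^{-1/2})$. Hence there is $c_\eta>0$ with
\begin{equation}\label{eq_conc}
\mathbb{Q}_N(d(L_N',\theta_t)\geq\eta)\leq e^{-c_\eta N^2}\qquad\text{for large }N\,.
\end{equation}

Now let $\varepsilon>0$. We can choose $\eta$ such that $d(\mu,\theta_t)<\eta$ implies
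\begin{equation}\label{eq_stable}
\inf_{|x|\geq\pi}V_\mu(x)\geq\ell+I(t)-\varepsilon\qquad\text{and}\qquad\int V_\mu\,d\theta_t\leq\ell+\varepsilon\,.
\end{equation}
Indeed, by \eqref{eq_lower} the map $(x,\mu)\mapsto V_\mu(x)$ is jointly lower semicontinuous, and it tends to $\infty$ as $|x|\to\infty$, uniformly for $d(\mu,\theta_t)\leq1$. Together with Lemma \ref{lem_potential}, this gives the first bound.
The second holds because $y\mapsto\int W(x-y)\,d\theta_t(x)$ is continuous with at most logarithmic growth.

Given $x_2,\dots,x_N$, the particle $x_1$ has a density proportional to $e^{-x^2/(2t)}e^{-(N-1)V_{L_N'}(x)}$.
Suppose that $d(L_N',\theta_t)<\eta$. By \eqref{eq_stable}, the integral of this function over $\{|x|\geq\pi\}$ is at most $\sqrt{2\pi t}\,e^{-(N-1)(\ell+I(t)-\varepsilon)}$.
On the other hand, $e^{-x^2/(2t)}dx\geq c_0\,d\theta_t(x)$ for some $c_0>0$. By Jensen's inequality and \eqref{eq_stable}, the integral over $\R$ is at least $c_0\,e^{-(N-1)(\ell+\varepsilon)}$.
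Using \eqref{eq_conc} and exchangeability, we obtain for large $N$
$$
\mathbb{Q}_N\bigl(\max_j|x_j|\geq\pi\bigr)\leq N\Bigl(\frac{\sqrt{2\pi t}}{c_0}\,e^{-(N-1)(I(t)-2\varepsilon)}+e^{-c_\eta N^2}\Bigr)\,.
$$
Since $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGZ} G. W. Anderson, A. Guionnet, O. Zeitouni, {\it An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{Auer} M. Auer, Free positive multiplicative Brownian motion and the free additive convolution of semicircle and uniform distribution, arXiv preprint, May 2025.

\bibitem{AuerVoit} M. Auer, M. Voit, An explicit formula for free multiplicative Brownian motions via spherical functions, {\it Indag. Math.} (2025).

\bibitem{BB} S. T. Belinschi, H. Bercovici, A new approach to subordination results in free probability, {\it J. Anal. Math.} 101 (2007).

\bibitem{BG} F. Benaych-Georges, Failure of the Raikov theorem for free random variables, {\it S\'eminaire de Probabilit\'es XXXVIII}, Springer, 2005.

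\bibitem{BV93} H. Bercovici, D. Voiculescu, Free convolution of measures with unbounded support, {\it Indiana Univ. Math. J.} 42 (1993).

\bibitem{BV95} H. Bercovici, D. Voiculescu, Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables, {\it Probab. Theory Related Fields} 103 (1995).

\bibitem{BW} H. Bercovici, J.-C. Wang, On freely indecomposable measures, {\it Indiana Univ. Math. J.} 57 (2008).

\bibitem{Biane97a} P. Biane, Free Brownian motion, free stochastic calculus and random matrices, in {\it Free Probability Theory}, Fields Inst. Commun. 12, 1997.

\bibitem{Biane97b} P. Biane, Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems, {\it J. Funct. Anal.} 144 (1997).

\bibitem{Biane97c} P. Biane, On the free convolution with a semi-circular distribution, {\it Indiana Univ. Math. J.} 46 (1997).

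\bibitem{BS} P. Biane, R. Speicher, Stochastic calculus with respect to free Brownian motion and analysis on Wigner space, {\it Probab. Theory Related Fields} 112 (1998).

\bibitem{Bismut} J.-M. Bismut, Formules de localisation et formules de Paul L\'evy, {\it Ast\'erisque} 157--158 (1988).

\bibitem{CG} G. P. Chistyakov, F. G\"otze, The arithmetic of distributions in free probability theory, {\it Cent. Eur. J. Math.} 9 (2011).

\bibitem{CGL} G. P. Chistyakov, F. G\"otze, F. Lehner, Freeness of linear and quadratic forms in von Neumann algebras, {\it J. Funct. Anal.} 261 (2011).

\bibitem{DW} A. H. Dooley, N. J. Wildberger, Harmonic analysis and the global exponential map for compact Lie groups, {\it Funct. Anal. Appl.} 27 (1993).

\bibitem{Frenkel} I. B. Frenkel, Orbital theory for affine Lie algebras, {\it Invent. Math.} 77 (1984).

\bibitem{HMSU} I. Hotta, W. M\l otkowski, N. Sakuma, Y. Ueda, On freely quasi-infinitely divisible distributions, {\it ALEA Lat. Am. J. Probab. Math. Stat.} 20 (2023).

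\bibitem{NS} A. Nica, R. Speicher, {\it Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{Ortmann} J. Ortmann, Functionals of the free Brownian bridge, arXiv:1107.0218.

\bibitem{PV} L. Pastur, V. Vasilchuk, On the law of addition of random matrices, {\it Comm. Math. Phys.} 214 (2000).

\end{thebibliography}

\end{document}
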